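\documentclass[twocolumn]{article}

\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof That Thompson Sampling With Gaussian Prior Is Differentially Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary of main results}

The main theorem of \citet{td18} states that $T$ rounds of Thompson Sampling with Gaussian prior, on a fixed set of $K$ actions, are $(\bigO(\ln^2T),T^{-4})$-differentially private. We prove it as Theorem~\ref{thm:main}, with explicit constants and for every $\delta$. The proof consists of a one-round estimate, which follows from H\"older's inequality, and one application of Markov's inequality. It uses no composition theorem and no other result on privacy. The original argument is a sketch whose composition step has a gap, described below, and we know of no earlier complete proof.

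The leading constant in our bound is absolute, and $K$ enters only in a lower-order term. Theorem~\ref{thm:K}, which is not needed for Theorem~\ref{thm:main}, shows that this dependence cannot be removed.

\begin{theorem}[Privacy of the action sequence]
\label{thm:main}
Let $K\ge2$, $T\ge8$ and $0<\delta<1$. Put $b=2+\sqrt{2\ln K}$ and $W=8be^{4b}$. Over $T$ rounds, Thompson Sampling with Gaussian prior is $(\epsilon,\delta)$-differentially private with
\[
\epsilon=16e^4\ln^2T+3W\ln(eT/\delta).
\]
In particular, for $\delta=T^{-4}$ and fixed $K$,
\[
\epsilon\le 16e^4\ln^2T+18W\ln T=\bigO(\ln^2T).
\]
\end{theorem}

\begin{theorem}[Dependence on the number of actions]
\label{thm:K}
Let $K=4N$ and $T=6N$. If the same algorithm is $(\epsilon,T^{-4})$-differentially private over $T$ rounds, then $\epsilon\ge e^{(1-o(1))\sqrt{\ln K}}$ as $N\to\infty$.
\end{theorem}

Thus no bound polylogarithmic in $T$ holds uniformly in $K$, and the growth $W=e^{\bigO(\sqrt{\ln K})}$ is optimal up to the constant in the exponent.

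\section*{Introduction}

A bandit problem with $K$ actions is described by a table $g$ of rewards $g_{j,t}\in[0,1]$. In round $t$ the player chooses an action $I_t$ and sees only $g_{I_t,t}$. Thompson Sampling with Gaussian prior \citep[Algorithm~2]{ag13} keeps a \emph{state} $(n_j,\mu_j)_{j\le K}$. Here $n_j$ is one plus the number of past plays of $j$, and $\mu_j\in[0,1]$ is the total reward of those plays divided by $n_j$. In each round it draws independent samples $\theta_j\sim\Gauss(\mu_j,1/n_j)$ and plays the action with the largest one.

Our notion of privacy is that of \citet{td18}, namely Definition~2.2 of \citet{td17}. Let $P$ and $Q$ be the laws of the whole sequence $I_{1:T}$ under two tables that differ in one round. The algorithm is $(\epsilon,\delta)$-differentially private if $P(S)\le e^\epsilon Q(S)+\delta$ for all such tables and all sets $S$ of action sequences.

\citet{mt15} made Thompson Sampling private by adding noise to it. \citet{td18} observed that the samples already supply noise. They treat each sample as a Gaussian mechanism, with squared privacy parameter of order $\ln(1/\delta)/n_i$, and invoke the composition theorem of \citet{kov17}. These squares sum to $\bigO(\ln^2T)$ if each value of $n_i$ is counted once. However, action $i$ is sampled in every round, while $n_i$ grows only when $i$ is played. For a poor action that is played $\bigO(\ln T)$ times, the sum of $1/n_i$ over rounds is at least of order $T/\ln T$, so composition does not give the claim. \citet{oac24} compose over all rounds and obtain $\sqrt{T/2}$-Gaussian differential privacy, which means an $\epsilon$ of order $T$. \citet{hu25} improve on that guarantee by changing the algorithm.

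We analyze the chosen action instead of the samples. What a round reveals about action $i$ is controlled by the probability of playing $i$, so it can be charged to the actual plays of $i$. Each value of $n_i$ is then counted only once.

The principle of paying only for selected outcomes is known. It underlies the sparse vector technique \citep{dnrrv09}, the set cover analysis of \citet{glmrt10} and, closest to our use, the target charging of \citet{cl23}. Bounding an exponential moment of the privacy loss and changing measure by H\"older's inequality are also standard; see \citet{m17}. \citet{lpb24} exploit bounded means to analyze a single Gaussian noisy maximum. We invoke none of these results. Our contribution is Lemma~\ref{lem:round}, together with a convexity step that carries out the charging directly.

\section*{Results}

Throughout, $Z$ is a standard Gaussian variable with density $\varphi$, and $\|X\|_r=(\E|X|^r)^{1/r}$. We use the textbook bounds $\|Z\|_r\le\sqrt r$ for $r\ge2$ and $\Pr(Z>x)\le\frac12e^{-x^2/2}$ for $x\ge0$. The charge for a play made at $n_i=n$ will be
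\[
w_n=\begin{cases}W&\text{if } n<\ln T,\\ 8e^4(\ln T)/n&\text{if } n\ge\ln T.\end{cases}
\]
Note that $w_n\le W$ and, since $\ln T\ge 2$,
\begin{equation}\label{eq:sum}
\sum_{n=1}^Tw_n\le W\ln T+8e^4\ln^2T .
\end{equation}

\begin{lemma}[One round]
\label{lem:round}
Suppose that two states differ only in $\mu_i$, by at most $1/n$, where $n=n_i$. Let $p$ and $q$ be the laws of the action $I$ played from them. Then
\[
\chi^2:=\sum_j\frac{p_j^2}{q_j}-1\le w_n\Bigl(p_i+\frac1T\Bigr).
\]
\end{lemma}

\begin{proof}
Let $R$ be the density of the samples in the first state divided by their density in the second. Both $R$ in the second state and $1/R$ in the first are distributed as $e^Y$, where $Y=aZ-a^2/2$ and $0\le a\le1/\sqrt n$. Fix $r\ge2$ and let $m=\|e^Y-1\|_r$. From $|e^y-1|\le|y|(1+e^y)/2$ and Cauchy--Schwarz,
\begin{equation}\label{eq:m}
m\le\|Y\|_{2r}\Bigl\|\frac{1+e^Y}2\Bigr\|_{2r}\le2a\sqrt r\,e^{ra^2}.
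\end{equation}

In the second state put $X=p_I/q_I-1$, so that $\chi^2=\E X^2$. Since $X=\E[R-1\mid I]$, we have $\|X\|_r\le m$. Raising $\mu_i$ makes every other action less likely, so the differences $p_j-q_j$ with $j\ne i$ all have the same sign. Hence
\[
\|X\|_1=\sum_j|p_j-q_j|=2|q_i-p_i|\le2m\,p_i^{1-1/r}.
\]
The last step is H\"older's inequality, as $q_i-p_i$ is the mean of $(1/R-1)\one\{I=i\}$ in the first state. By H\"older's inequality again, and then \eqref{eq:m},
\begin{align}
\chi^2&\le\|X\|_1^{\frac{r-2}{r-1}}\|X\|_r^{\frac r{r-1}}\le2m^2p_i^{1-2/r}\notag\\
&\le\frac{8r}n\,e^{2r/n}\,p_i^{1-2/r}.\label{eq:key}
\end{align}
It remains to choose $r$.

If $n\ge\ln T$, take $r=\ln T$. The claim follows from $e^{2r/n}\le e^2$ and
\[
p_i^{1-2/r}\le(p_i+1/T)^{1-2/r}\le e^2(p_i+1/T).
\]

If $n<\ln T$, take $r=bn$. Each $\theta_j$ has mean and variance at most $1$, so it exceeds $b-1$ with probability at most $1/(2K)$. With probability at least $1/2$, no $\theta_j$ with $j\ne i$ does so. As $\mu_i\ge0$ and $b\ge2$,
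\[
p_i\ge\tfrac12\Pr\bigl(Z>(b-1)\sqrt n\bigr)\ge\tfrac12\varphi(b\sqrt n)\ge e^{-b^2n}.
\]
So $p_i^{-2/r}\le e^{2b}$, and \eqref{eq:key} gives $\chi^2\le Wp_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the two tables differ in round $s$. The actions $I_{1:s}$ have the same law under both, so it suffices to prove the privacy inequality conditionally on them. Let $P$ and $Q$ now denote the conditional laws, and put $i=I_s$.

Fix $t>s$ and the past actions $I_{1:t-1}$. The states produced by the two tables satisfy the hypothesis of Lemma~\ref{lem:round}. With $p,q,n$ as in the lemma, define the loss and the charge of round $t$ by
\[
\ell_t=\ln(p_{I_t}/q_{I_t}),\qquad c_t=w_n\one\{I_t=i\}.
\]
Let $\lambda=1/(2W+1)$, so that $1-\lambda=2\lambda W$. By convexity, and since $e^{-x}\le1-x/2$ on $[0,1]$,
\begin{align*}
e^{\lambda(\ell_t-2c_t)}&\le\lambda e^{\ell_t}+(1-\lambda)e^{-c_t/W}\\
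&\le1+\lambda\,(e^{\ell_t}-1-c_t).
\end{align*}
Given the past, the right side has $P$-mean $1+\lambda(\chi^2-w_np_i)$, which is at most $1+1/T$ by the lemma. Writing $L=\sum_{t>s}\ell_t$ and $C=\sum_{t>s}c_t$, we obtain
\[
\E_P\,e^{\lambda(L-2C)}\le(1+1/T)^T\le e.
\]
Every play of $i$ increases $n_i$, so $C\le\sum_{n=1}^Tw_n$ always. By Markov's inequality and \eqref{eq:sum}, with $P$-probability at least $1-\delta$,
\[
L\le2C+(2W+1)\ln(e/\delta)\le\epsilon .
\]
Finally $e^L=P(I_{1:T})/Q(I_{1:T})$, so every set $S$ satisfies $P(S)\le e^\epsilon Q(S)+P(L>\epsilon)\le e^\epsilon Q(S)+\delta$.
\end{proof}

This completes the proof of the main theorem. The rest of the section concerns the limits of its statement.

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Let $P$ come from the zero table, and $Q$ from the table with ones in round~$1$ and zeros elsewhere. Let $S$ be the event that $i=I_1$ is never played again. Until $i$ is replayed, $\theta_i$ has law $\Gauss(0,\frac12)$ under $P$ and $\Gauss(\frac12,\frac12)$ under $Q$. The samples of the other actions, which we call rivals, have mean zero. All one-round bounds below are conditional on a past in which $i$ has not been replayed.

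\emph{Under $P$.} Before any round, fewer than $3N$ actions have been played more than once, so some $N$ rivals have variance at least $\frac12$. If $i$ beats them, then either their samples are all negative, or $i$ has the largest of the $N+1$ standardized samples. This has probability at most $2^{-N}+1/(N+1)\le2/N$. Hence $P(S)\ge(1-2/N)^{6N}\to e^{-12}$.

\emph{Under $Q$.} Put $h=\sqrt{\ln K}$. Since $\Pr(Z>x)\sim\varphi(x)/x$, the probability that $\theta_i>h$ is
\[
\rho=K^{-1}e^{(1-o(1))h}.
\]
Let $A_t$ be the event that no previously played rival has a sample above $h$ in round $t$. It fails with probability at most $K\Pr(Z>\sqrt2h)=\bigO(1/h)$, which is below $1/4$ for large $N$.

Define $V_t$ to be $0$ if $I_t=i$, to be $1-\rho$ if $I_t$ is a rival played for the first time, and to be $1$ otherwise. Condition on the samples of the rivals, and suppose that $A_t$ holds. If they are all at most $h$, then $i$ wins with probability at least $\rho$. If not, the best rival has never been played. In both cases $V_t$ has mean at most $1-\rho$. So its mean given only the past is at most $1-3\rho/4$. There are at most $K$ first plays, and therefore
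\[
(1-\rho)^KQ(S)\le\E_Q\prod_{t=2}^TV_t\le(1-3\rho/4)^{T-1}.
\]
As $T=3K/2$ and $\rho\to0$, this gives $\ln Q(S)\le-(\frac18-o(1))K\rho$. We conclude that
\[
\epsilon\ge\ln\frac{P(S)-T^{-4}}{Q(S)}\ge e^{(1-o(1))h}.\qedhere
\]
\end{proof}

\begin{remark}[Larger variances]
A second theorem of \citet{td18} multiplies the variances by $v=(\ln^2T)/\epsilon_0$. It claims privacy loss $\bigO(\epsilon_0)$ at $\delta=T^{-4}$ and regret $v+\sqrt{KT\ln K}$. We recover only part of this.

For $v\ge1$ the change amounts to dividing all rewards by $\sqrt v$. Then $a^2\le1/(vn)$ in \eqref{eq:m}, so Lemma~\ref{lem:round} holds with $w_n/v$ in place of $w_n$. The proof of Theorem~\ref{thm:main} now gives $\epsilon\le16e^4\epsilon_0+18W\ln T$. This is the privacy claim for fixed $K$ and $\ln T\le\epsilon_0\le\ln^2T$.

The regret claim is false as a worst-case bound. Take $\epsilon_0=1$ and two actions with constant rewards $\Delta=(\ln T)/\sqrt T$ and $0$. In every round, $\theta_1-\theta_2$ has mean at most $\Delta$ and variance at least $v/T=\Delta^2$. The worse action is thus played with probability at least $\Pr(Z>1)$, and the regret is at least $\Pr(Z>1)\sqrt T\ln T$.
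\end{remark}

\section*{Conclusion}

The $\bigO(\ln^2T)$ guarantee stated by \citet{td18} holds for every fixed set of actions, for an elementary reason. The $n$-th play of the affected action costs $\bigO((\ln T)/n)$, and this also pays for all the rounds in which that action is not played. We have not optimized the constants, and they are too large for practical use. It would be useful to find the sharp ones, and to learn whether an analogue of Lemma~\ref{lem:round} holds in linear bandits, where one reward moves the means of many actions at once.

\end{document}
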